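# A LOWER BOUND FOR THE NORMAL CONE INTERSECTION FORMULA AT SINGLE CONTACT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $D$ be bounded closed convex subsets of a Hilbert space, where $C$ lies between two concentric balls with ratio of radii $R>1$ and $\dim D\ge n\ge2$. Suppose that every translate of $D$ which touches $C$ does so at a single point, as happens when $C$ is strictly convex. We show that any common bound for the multipliers in the normal cone intersection formula at these points, or equivalently any common constant of linear regularity, is at least $\sqrt{(n-1)/(10\log R)}$. This is sharp, up to an absolute factor, for all $2\le R\le 2^n$. When $D$ is infinite dimensional there is no common bound, although the closure condition of Burachik and Jeyakumar may hold for every intersecting translate. A corresponding lower bound is proved in all uniformly smooth Banach spaces.

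*2020 Mathematics Subject Classification.* Primary 46N10, 90C25; Secondary 52A40.

*Key words and phrases.* Normal cone, closure condition, linear regularity, touching convex sets, uniform smoothness.

## 1. Introduction

A closure condition tells us that multipliers exist; it does not tell us how large they are. Our aim is to show that, once convex sets are allowed to touch, the dimension alone can force the multipliers to be large.

The normal cone intersection formula for closed convex subsets $C$ and $D$ of a Banach space $X$ reads

$$N_{C\cap D}(x)=N_C(x)+N_D(x),\qquad \forall x\in C\cap D. \tag{1}$$

It says that if $x$ solves the problem $\max\{w(y)\mid y\in C\cap D\}$, where $w\in X'$, then $w=v_1+v_2$ with multipliers $v_1\in N_C(x)$ and $v_2\in N_D(x)$. Burachik and Jeyakumar [6] proved (1) under the **closure condition** that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is weak* closed. Their condition was extended to functions in [4, 7] and to infinite systems of sets in [14]. Unlike an interior-point condition, it covers sets which merely touch. The example given in [6, Example 3.1] is a pair of intervals with a common end point.

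That example has a further feature. However two bounded intervals are moved into contact, (1) holds with $\|v_1\|+\|v_2\|\le\|w\|$. How much of this survives in higher dimensions? Interior-point estimates do not answer the question. They involve the ratio of a diameter to the depth of the overlap ([17], [1, Theorem 3.1]), and this depth is zero at contact.

Let $\kappa(C,D)$ be the least $K$ such that, whenever a translate of $D$ touches $C$ at $x$, every $w\in X'$ is a sum of normals to the two sets at $x$ with $\|v_1\|+\|v_2\|\le K\|w\|$. If all contacts are single points, this is the best constant of linear regularity common to the touching translates. We show that in a Hilbert space

$$\kappa(C,D)\ \ge\ \sqrt{\frac{n-1}{10\log R}} \tag{2}$$

whenever $C$ lies between concentric balls with ratio of radii $R>1$ and $D$ is bounded with $\dim D\ge n\ge 2$. For every $n\ge2$ and $2\le R\le 2^n$ we construct such a pair in $\mathbb R^n$ with $\kappa(C,D)\le450\sqrt{n/\log R}$. In $\ell_p^n$, $1<p\le2$, the optimal order is $(n/\log R)^{1-1/p}$. We also give a pair in $\ell_2$, with single contact points, for which the closure condition holds in every intersecting position and yet $\kappa(C,D)=\infty$. The restriction to single contact points is needed when (2) is read as a statement about linear regularity (Example 4.1).

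The duality between bounded multipliers and linear regularity goes back to Jameson [12] and to Bauschke, Borwein and Li [2]. For polytopes, Hoffman's theorem [11] gives a constant of linear regularity that is independent of the translation. The negative results known to us exhibit particular bad pairs. Examples are the cones of Bauschke, Borwein and Tseng [3], which satisfy (1) without being linearly regular, and the exponentially close lattice polytopes of Deza, Onn, Pokutta and Pournin [9]. We know of no earlier bound which grows with the dimension and, like (2), applies to every pair. A qualitative relative is the theorem of Lindenstrauss and Phelps [15] that a convex body in an infinite-dimensional reflexive space has uncountably many extreme points.

The proof moves through $X'$ along directions in which $\sigma_C$ is constant, gaining a fixed factor in norm at each of $n-1$ steps. The step is in the spirit of the increasing paths of Larman and Rogers [13], although we do not use their results. The examples were suggested by the way in which the faces of a perfectly centered polytope fit those of its polar, as described by Broadie [5] and by Fukuda and Weibel [10].

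## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X'$, and $B$, $B'$ are the closed unit balls. For a nonempty closed convex set $C$, the **support function** is $\sigma_C(u)=\sup_{x\in C}u(x)$, and the **normal cone** at $x\in C$ is $N_C(x)=\{u\in X'\mid u(x)=\sigma_C(u)\}$. The distance to $C$ is $d(\cdot,C)$, and $\dim C$ is the dimension of the affine hull. A **body** is a bounded closed convex set with nonempty interior. It has **asphericity at most** $R$ if $x_0+rB\subset C\subset x_0+RrB$ for some $x_0\in X$ and $r>0$.

The **modulus of convexity** of $X'$ is

$$\delta(\varepsilon)=\inf\left\{1-\tfrac12\|u+v\|\ \middle|\ u,v\in B',\ \|u-v\|\ge\varepsilon\right\}.$$

The space $X$ is **uniformly smooth** if and only if $\delta(\varepsilon)>0$ for $0<\varepsilon\le2$. In that case $X$ is reflexive and $X'$ is strictly convex [16, Section 1.e]. If $X$ is an $L_p$ space, $1<p\le2$, and $1/p+1/q=1$, then Clarkson's inequality [8] gives

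$$\delta(\varepsilon)\ge(\varepsilon/2)^q/q. \tag{3}$$

For $x\in C\cap D$ and $K>0$, consider the property

$$\forall w\in X'\ \ \exists v_1\in N_C(x),\ v_2\in N_D(x):\quad w=v_1+v_2,\quad\|v_1\|+\|v_2\|\le K\|w\|. \tag{4}$$

It forces $K\ge1$. The next lemma is the one-point case of known results [2, 6, 12]. We include its short proof.

**Lemma 2.1.** *Let $C$ and $D$ be closed convex sets and let $x\in C\cap D$. Then (4) holds if and only if*

$$\|y-x\|\le K\max\{d(y,C),d(y,D)\},\qquad\forall y\in X. \tag{5}$$

*Moreover, the following statements are equivalent.*

(i) *$C\cap D=\{x\}$ and the closure condition holds.*

(ii) *$N_C(x)+N_D(x)=X'$.*

(iii) *Property (4) holds for some $K$.*

*Proof.* Assume (4), and decompose a unit functional $w$ with $w(y-x)=\|y-x\|$. Since $v_1(y-x)\le\|v_1\|d(y,C)$ and $v_2(y-x)\le\|v_2\|d(y,D)$, we get (5). Conversely, (5) says that $K^{-1}B'$ lies in the subdifferential of $\max\{d(\cdot,C),d(\cdot,D)\}$ at $x$. This subdifferential is

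$$\Sigma:=\operatorname{conv}\big((N_C(x)\cap B')\cup(N_D(x)\cap B')\big),$$

and (4) follows.

[(i) ⟹ (ii)]. This is [6, Theorem 3.1], since $N_{\{x\}}(x)=X'$.

[(ii) ⟹ (iii)]. The convex set $\Sigma$ is weak* compact and absorbing. By Baire's theorem it contains a ball about $0$.

[(iii) ⟹ (i)]. By (5), $C\cap D=\{x\}$. By (4), $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ contains the weak* closed set $\{(w,\alpha)\mid w(x)\le\alpha\}$. The opposite inclusion holds because $x\in C\cap D$. □

Now let $C$ be a body and let $D$ be a nonempty bounded closed convex set. The translate $D+t$ **touches** $C$ if it meets $C$ but not $\operatorname{int}C$. The **contact constant** $\kappa(C,D)\in[1,\infty]$ is the least $K$ such that (4), or equivalently (5), holds for $C$ and $D+t$ at every $x\in C\cap(D+t)$, for every touching translate $D+t$.

The pair has **point contact** if every touching translate meets $C$ in a single point. Otherwise $\kappa(C,D)=\infty$. Point contact is automatic when $C$ is strictly convex, and in $\mathbb R^n$ it holds after almost every rotation of $D$ [18, Section 2.3].

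For the rest of this section let $X$ be reflexive. Then $M:=C-D$ is a body with interior $(\operatorname{int}C)-D$. So $D+t$ touches $C$ exactly when $t$ lies in the boundary $\operatorname{bd}M$. For $t\in M$ we define the **overlap** and its **depth** by

$$S(t):=C\cap(D+t),\qquad\rho(t):=d(t,\operatorname{bd}M).$$

We write

$$\varphi:=\sigma_C,\qquad\psi:=\sigma_{-D},$$

so that $\sigma_M=\varphi+\psi$. The subdifferential $\partial\varphi(u)=\{c\in C\mid u(c)=\varphi(u)\}$ is nonempty for each $u$, and likewise for $\psi$ and $-D$.

For $f\in\{\varphi,\psi\}$, the set of **flat directions** of $f$ at $u\in X'$ is

$$F_f(u):=\{a\in X'\mid f(u+a)+f(u-a)\le2f(u)\}.$$

The reverse inequality always holds. The set $F_f(u)$ is convex and symmetric, and it contains $u$. Hence its linear span is $L_f(u):=\bigcup_{\lambda>0}\lambda F_f(u)$. If $x\in\partial f(u)$, then $f(v)\ge v(x)$ for all $v$, with equality at $u$. Therefore

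$$f(u\pm a)=(u\pm a)(x),\qquad\forall x\in\partial f(u),\ \forall a\in F_f(u). \tag{6}$$

## 3. The lower bound

In the four lemmas of this section, $X$ is uniformly smooth, $C$ is a body with $B\subset C\subset RB$, and $D$ is nonempty, bounded, closed and convex. Thus

$$\|u\|\le\varphi(u)\le R\|u\|,\qquad\forall u\in X'.$$

We also assume that $K\ge1$ satisfies

$$\operatorname{diam}S(t)\le2K\rho(t),\qquad\forall t\in\operatorname{int}M. \tag{7}$$

We shall see in Corollary 3.1 that a finite contact constant is such a $K$. We first show that the flat directions of $\varphi$ and $\psi$ together fill a ball.

**Lemma 3.1.** *If $u,w\in X'$ and $\|w\|\le\|u\|/K$, then $w\in F_\varphi(u)+F_\psi(u)$.*

*Proof.* Let $t\in M$, $t_1\in\operatorname{int}M$ and $x_1\in S(t_1)$. For $0<\lambda<1$ we have $(1-\lambda)S(t)+\lambda x_1\subset S((1-\lambda)t+\lambda t_1)$. Letting $\lambda\to0$ shows that (7) holds for all $t\in M$. Since $t+\rho(t)B\subset M$, it follows that

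$$\|w\|\operatorname{diam}S(t)\le2\|u\|\rho(t)\le2\big(\varphi(u)+\psi(u)-u(t)\big),\qquad\forall t\in M. \tag{8}$$

The function

$$g(a):=\varphi(u+a)+\varphi(u-a)+\psi(u+w-a)+\psi(u-w+a)$$

is continuous and convex, and $g(a)\ge2\|a\|+2\psi(u)$. By reflexivity it has a minimizer $a$. Put $b:=w-a$. The sum rule for continuous convex functions gives

$$c_1\in\partial\varphi(u+a),\quad c_2\in\partial\varphi(u-a),\quad e_1\in\partial\psi(u+b),\quad e_2\in\partial\psi(u-b)$$

with $c_1-c_2=e_1-e_2$. Let $t:=c_1+e_2=c_2+e_1$. Then $c_1,c_2\in S(t)$, and (8) yields

$$g(a)=2u(t)+w(c_1-c_2)\le2\varphi(u)+2\psi(u).$$

The first two terms of $g(a)$ add up to at least $2\varphi(u)$, and the last two to at least $2\psi(u)$. Hence $a\in F_\varphi(u)$ and $b\in F_\psi(u)$. □

We call $u\ne0$ **extremal** if $L_\varphi(u)\cap L_\psi(u)=\mathbb Ru$. At such a point the flat directions extend to a definite length.

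**Lemma 3.2.** *Let $u$ be extremal, $c\in\partial\varphi(u)$ and $f\in\{\varphi,\psi\}$. If $w\in L_f(u)$, $w(c)=0$ and $\|w\|\le\|u\|/(2K)$, then $w\in F_f(u)$.*

*Proof.* By Lemma 3.1, $2w=a+b$ with $a\in F_\varphi(u)$ and $b\in F_\psi(u)$. By (6), $(u\pm a)(c)=\varphi(u\pm a)\ge0$. So $|b(c)|=|a(c)|\le u(c)$, where $u(c)>0$.

If $f=\varphi$, then $b=2w-a\in L_\varphi(u)\cap L_\psi(u)$. Hence $b=\beta u$ with $|\beta|\le1$. Thus $b\in F_\varphi(u)$, and $w=(a+b)/2\in F_\varphi(u)$. If $f=\psi$, exchange the roles of $a$ and $b$. □

The **rank** $\nu(u)\in\{0,1,\dots,\infty\}$ of $u$ is the algebraic codimension of $L_\psi(u)$ in $X'$. We can pass to an extremal point while keeping a finite lower bound on the rank and losing almost nothing in norm.

**Lemma 3.3.** *Let $k\ge1$ be an integer and let $0<\varepsilon\le1$. If $\varphi(v)=1$ and $\nu(v)\ge k$, then there is an extremal $u$ with $\varphi(u)=1$, $\nu(u)\ge k$ and $\|u\|>\|v\|-\varepsilon$.*

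*Proof.* Choose $c\in\partial\varphi(v)$ and $e\in\partial\psi(v)$. The set

$$\Phi:=\{u\in X'\mid\varphi(u)=u(c)=1,\ \psi(u)=u(e)\}$$

is bounded, closed and convex, and it contains $v$. For $u\in\Phi$ we have $c\in\partial\varphi(u)$ and $e\in\partial\psi(u)$.

Every extreme point $u$ of $\Phi$ is extremal. Indeed, let $z\in L_\varphi(u)\cap L_\psi(u)$. A small positive multiple $z'$ of $z-z(c)u$ lies in $F_\varphi(u)\cap F_\psi(u)$, and $z'(c)=0$. By (6), $u\pm z'\in\Phi$. So $z'=0$ and $z\in\mathbb Ru$.

Take a $k$-dimensional subspace $G$ with $G\cap L_\psi(v)=\{0\}$. As $v\in L_\psi(v)$, we may replace each $z\in G$ by $z-z(c)v$ and assume that $z(c)=0$ on $G$. Choose linear functionals $\ell_1,\dots,\ell_k$ on $G$ with $\max_i|\ell_i(z)|\ge\|z\|$, and define

$$\theta(u):=\sum_{i=1}^k\max\{\ell_i(z)\mid z\in G\cap B'\cap F_\psi(u)\},\qquad u\in\Phi.$$

For $u\in\Phi$, the relation $z\in F_\psi(u)$ reads $\psi(u+z)+\psi(u-z)\le2u(e)$. This is a closed convex condition on $(u,z)$. Since $G\cap B'$ is compact, $\theta$ is concave and upper semi-continuous. Also $\theta\ge0$, $\theta(v)=0$, and by symmetry

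$$\theta(u)\ge\|z\|,\qquad\forall z\in G\cap B'\cap F_\psi(u). \tag{9}$$

The set $\{u\in\Phi\mid\|u\|-4KR\,\theta(u)\le\|v\|-\varepsilon\}$ is closed and convex, and it omits $v$. As $\Phi$ is weakly compact, the Krein–Milman theorem shows that it omits an extreme point $u$ of $\Phi$. Then $\|u\|>\|v\|-\varepsilon$. Since $\|u\|\le1$, we also have $\theta(u)<1/(2KR)$.

Suppose that $G\cap L_\psi(u)$ contains some $z\ne0$. Scale it so that $\|z\|=1/(2KR)$. As $\|u\|\ge1/R$, Lemma 3.2 gives $z\in F_\psi(u)$, contrary to (9). Hence $\nu(u)\ge k$. □

The next lemma supplies the step. It costs at most one unit of rank.

**Lemma 3.4.** *Let $u$ be extremal, with $\varphi(u)=1$ and $\nu(u)\ge k$ for an integer $k\ge1$. Let $x\in X$. Then there is $y\in X'$ such that*

$$\|y\|=\frac{\|u\|}{2K},\qquad y(x)\ge0,\qquad\varphi(u+y)=1,\qquad\nu(u+y)\ge k-1.$$

*Proof.* Choose $c\in\partial\varphi(u)$. By Lemma 3.1, $L_\varphi(u)+L_\psi(u)=X'$. Since $u$ is extremal, $\{z\in L_\varphi(u)\mid z(c)=0\}$ is an algebraic complement of $L_\psi(u)$. Let $G$ be a $k$-dimensional subspace of this complement, and let $T$ be the sphere in $G$ with center $0$ and radius $\|u\|/(2K)$. By Lemma 3.2 and (6), $\varphi(u+z)=1$ for all $z\in T$.

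Put $f(z):=\psi(u+z)$ for $z\in G$. The set $\Gamma:=\operatorname{conv}\{(z,f(z))\mid z\in T\}$ is compact, and $\hat f(z):=\min\{s\mid(z,s)\in\Gamma\}$ is a finite convex function on the ball $\operatorname{conv}T$. Write

$$0=\sum_i\lambda_iy_i,\qquad\hat f(0)=\sum_i\lambda_if(y_i),$$

with finitely many $y_i\in T$, $\lambda_i>0$ and $\sum_i\lambda_i=1$.

We claim that $\hat f(0)>f(0)$. Otherwise, take $\xi\in\partial f(0)$. The nonnegative convex function $f-f(0)-\xi$ then vanishes at each $y_i$, and hence on their convex hull. This hull contains $0$ and $\pm\lambda_1y_1$. So $\lambda_1y_1\in F_\psi(u)$, which contradicts $G\cap L_\psi(u)=\{0\}$.

As $0$ is an interior point of $\operatorname{conv}T$ in $G$, there is an affine function $h\le\hat f$ with $h(0)=\hat f(0)$. The convex function $g:=f-h$ on $G$ satisfies

$$g(0)<0,\qquad g\ge0\ \text{on }T,\qquad\sum_i\lambda_ig(y_i)=0.$$

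Thus $g(y_i)=0$ for every $i$. By convexity along rays, $g>0$ outside the ball $\operatorname{conv}T$. Since $\sum_i\lambda_iy_i(x)=0$, one of the $y_i$, say $y$, has $y(x)\ge0$.

It remains to show that $\dim(G\cap L_\psi(u+y))\le1$. Suppose not, and let $\eta\in\partial g(y)$. Then there is a nonzero $z\in G\cap F_\psi(u+y)$ with $\eta(z)=0$. We have $g(y\pm z)\ge g(y)=0$ and $g(y+z)+g(y-z)\le0$. Hence $g(y\pm z)=0$, and both points $y\pm z$ lie in $\operatorname{conv}T$. Since $y\in T$, this contradicts the strict convexity of $X'$. Therefore $\nu(u+y)\ge k-1$. □

The main result follows by alternating the last two lemmas.

**Theorem 3.1.** *Let $X$ be a uniformly smooth Banach space. Let $C$ be a body of asphericity at most $R$, and let $D$ be a bounded closed convex set with $\dim D\ge n$, where $n\ge2$ is an integer. If $K\ge1$ satisfies (7), then*

$$(n-1)\,\delta\!\left(\frac1{3K}\right)\le\log R.$$

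*If $X$ is a Hilbert space, then $n-1\le10K^2\log R$.*

*Proof.* Condition (7) is unchanged when either set is translated or both are dilated by the same factor. So we may assume that $B\subset C\subset RB$, and that $-D$ contains affinely independent points $e_0,\dots,e_n$ with sum $0$.

We first find a functional of large rank. Choose an $n$-dimensional subspace $G\subset X'$ in which no nonzero element vanishes at all the $e_i$. Then $\psi(z)\ge\max_iz(e_i)>0$ for $0\ne z\in G$. Hence $\{z\in G\mid\psi(z)\le1\}$ is a compact convex neighborhood of $0$ in $G$. Let $v$ be one of its extreme points, and let $e\in\partial\psi(v)$. If $\dim(G\cap L_\psi(v))\ge2$, there is a nonzero $z\in G\cap F_\psi(v)$ with $z(e)=0$. By (6), $\psi(v\pm z)=\psi(v)$, which contradicts the choice of $v$. Thus $v\ne0$ and $\nu(v)\ge n-1$.

The rank is unchanged by positive scaling. So the numbers

$$\alpha_k:=\sup\{\|v\|\mid\varphi(v)=1,\ \nu(v)\ge k\},\qquad0\le k\le n-1,$$

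are well defined and lie in $[1/R,1]$.

Let $1\le k\le n-1$, and let $u$ be extremal with $\varphi(u)=1$ and $\nu(u)\ge k$. Choose a unit vector $x$ with $u(x)=\|u\|$. Take $y$ from Lemma 3.4 and put $v:=u+y$. Then $\|v\|\le\alpha_{k-1}$. Since $y(x)\ge0$ and $K\ge1$,

$$\|u\|\le\tfrac12\|u+v\|,\qquad\|u\|\le\|v\|\le\tfrac32\|u\|.$$

The points $u/\|v\|$ and $v/\|v\|$ of $B'$ are at least $1/(3K)$ apart. With $\gamma:=\delta(1/(3K))$ we obtain $\|u\|\le(1-\gamma)\|v\|$, and so

$$\|u\|\le e^{-\gamma}\alpha_{k-1}. \tag{10}$$

In a Hilbert space we have directly

$$\|v\|^2\ge\left(1+\frac1{4K^2}\right)\|u\|^2,\qquad\log\left(1+\frac1{4K^2}\right)\ge\frac1{4K^2+1}\ge\frac1{5K^2}.$$

So there (10) holds with $\gamma:=1/(10K^2)$.

By Lemma 3.3, the supremum of $\|u\|$ over these extremal $u$ is $\alpha_k$. Hence $\alpha_k\le e^{-\gamma}\alpha_{k-1}$, and

$$1/R\le\alpha_{n-1}\le e^{-(n-1)\gamma}\alpha_0\le e^{-(n-1)\gamma}.$$

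Both assertions follow. □

**Corollary 3.1.** *Let $X$, $C$, $D$ and $n$ be as in Theorem 3.1, with $R>1$. If $\kappa(C,D)$ is finite, then the conclusions of that theorem hold with $K=\kappa(C,D)$. In particular, (2) holds in a Hilbert space, and in an $L_p$ space with $1<p\le2$ and $1/p+1/q=1$,*

$$\kappa(C,D)\ge\frac16\left(\frac{n-1}{q\log R}\right)^{1/q}.$$

*Proof.* Let $K:=\kappa(C,D)<\infty$. Let $t\in M$, $t_0\in\operatorname{bd}M$ and $x_0\in S(t_0)$. Each $y\in S(t)$ has $d(y,C)=0$ and $d(y,D+t_0)\le\|t-t_0\|$. By (5),

$$S(t)\subset x_0+K\|t-t_0\|B. \tag{11}$$

Taking diameters and then the infimum over $t_0$ gives (7). Now apply Theorem 3.1 and (3). □

In finite dimensions the map $t\mapsto C\cap(D+t)$ is continuous when $C$ is strictly convex (see the proof of [1, Theorem 2.8]). Theorem 3.1 also limits the regularity of this map.

**Corollary 3.2.** *Let $X$ be uniformly smooth, let $C$ be a body, and let $D$ be a bounded closed convex set of infinite dimension. Suppose that the pair has point contact. Then $\kappa(C,D)=\infty$, and $t\mapsto C\cap(D+t)$ is not Lipschitz on $C-D$ in the Hausdorff metric.*

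*Proof.* By Theorem 3.1, applied for every $n$, no $K$ satisfies (7). A finite contact constant would give (11), and hence (7). So would a Lipschitz constant $K\ge1$, because $S(t_0)=\{x_0\}$ for $t_0\in\operatorname{bd}M$. □

When the constraints are imposed pointwise on functions, the lack of a common bound becomes a failure of the formula itself.

**Corollary 3.3.** *In Corollary 3.2, let $X$ be a Hilbert space. Let $\mathcal C$ and $\mathcal D$ be the sets of functions in $L_2(0,1;X)$ with values almost everywhere in $C$ and in $D$, respectively. Then (1), and hence the closure condition, fails for $\mathcal C$ and some translate of $\mathcal D$ that meets it.*

*Proof.* For each $k\ge1$ there are a touching translate $D+t_k$, with contact point $x_k$, and a unit vector $w_k$ that has no decomposition as in (4) with $K=2^k$. Divide $(0,1)$ into intervals $I_k$ of length $2^{-k}$. Let $\mathbf t,\mathbf x,\mathbf w$ be the bounded functions equal to $t_k,x_k,w_k$ on $I_k$. Then $\mathcal C\cap(\mathcal D+\mathbf t)=\{\mathbf x\}$.

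Formula (1) would give $\mathbf w=\mathbf v_1+\mathbf v_2$, with $\mathbf v_1,\mathbf v_2$ normal to the two sets at $\mathbf x$. The nearest point maps of these sets act pointwise, so the values of $\mathbf v_1,\mathbf v_2$ are normal to $C$ and $D+t_k$ at $x_k$ almost everywhere on $I_k$. Hence

$$\int_0^1(\|\mathbf v_1(s)\|+\|\mathbf v_2(s)\|)^2\,ds\ge\sum_k2^{-k}4^k=\infty,$$

which is a contradiction. □

## 4. Sharpness and the closure condition

We now construct pairs for which the closure condition holds in every intersecting position. Let $X$ be reflexive, and let $D+t$ touch $C$ at $x$. By the separation theorem there is $u\ne0$ with $u\in N_C(x)$ and $-u\in N_{D+t}(x)$. We call $u$ a **separating functional**.

**Lemma 4.1.** *Let $u$ be a separating functional, and let $w=\beta u+a+b$ with $\beta\in\mathbb R$, $a\in F_\varphi(u)$ and $b\in F_\psi(u)$. Then $w=v_1+v_2$ with $v_1\in N_C(x)$, $v_2\in N_{D+t}(x)$ and*

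$$\|v_1\|+\|v_2\|\le(2+3|\beta|)\|u\|+\|a\|+\|b\|.$$

*Proof.* We have $x\in\partial\varphi(u)$ and $t-x\in\partial\psi(u)$. By (6), $u+a\in N_C(x)$ and $-(u-b)\in N_{D+t}(x)$. Take $v_1:=(u+a)+(|\beta|+\beta)u$ and $v_2:=-(u-b)-|\beta|u$. □

**Theorem 4.1.** *Let $1<p\le2$, $1/p+1/q=1$, $n\ge2$ and $2\le R\le2^n$. There are centrally symmetric bodies $C,D\subset\ell_p^n$ such that $C$ has asphericity at most $R$ and*

$$\kappa(C,D)\le450\left(\frac n{\log R}\right)^{1/q}.$$

*Proof.* Let $m$ be the largest integer with $2^{m+1}-2\le R$. Then $1\le m\le n$ and $R<2^{m+2}\le8^m$. Put

$$k:=\lceil n/m\rceil\le\frac{5n}{\log R},\qquad\tau:=k^{-1/q},\qquad\Lambda:=16km.$$

Divide $\{1,\dots,n\}$ into nonempty blocks $I_1,\dots,I_m$, each of size at most $k$. For $u\in X'=\ell_q^n$, let $u^l$ be the restriction of $u$ to $I_l$. The convex set

$$U_l:=\Big\{y\in\mathbb R^{I_l}\ \Big|\ \sum_{i\in I_l}\max\{|y_i|-\tau,0\}^q\le1\Big\}$$

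contains the unit ball of $\ell_q(I_l)$ and lies in twice that ball. Define $C$ and $D=-D$ by their support functions

$$\varphi(u):=\inf\{\lambda>0\mid u^l\in\lambda2^lU_l\ \text{for all }l\},\qquad\psi(u):=\max_l\Lambda^l\|u^l\|_1.$$

We have $2B'\subset\{\varphi\le1\}\subset(2^{m+2}-4)B'$. So $C$ has asphericity at most $2^{m+1}-2\le R$.

Let $u$ be a separating functional at a contact point. Let $j$ be the largest index with $\|u^j\|\ge\|u\|/(8m)$, and scale $u$ so that $\varphi(u)=2^{-j}$. Then $u^l\in2^{l-j}U_l$ for all $l$. Hence

$$\|u\|\le\sum_{l\le j}2^{l-j+1}+\frac{\|u\|}8,$$

which gives $\|u\|<5$.

Let $\|w\|=\tau\|u\|/40$, so that $\|w\|\le\tau/8$. Put

$$J:=\{i\in I_j\mid|u_i|\ge\tau/4\},\qquad\beta:=\frac{\sum_{i\in J}\operatorname{sgn}(u_i)w_i}{\sum_{i\in J}|u_i|},\qquad z:=w-\beta u,$$

with $\beta:=0$ if $J$ is empty. Then

$$|\beta|\le\frac12,\qquad|z_i|\le\frac\tau8+\frac{|u_i|}2,\qquad\|z\|\le\frac{21}{40}\|u\|,\qquad\sum_{i\in J}\operatorname{sgn}(u_i)z_i=0. \tag{12}$$

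Let $b$ agree with $z$ on $I_1\cup\dots\cup I_{j-1}\cup J$ and vanish elsewhere. Let $a:=z-b$.

We check that $\varphi(u\pm a)\le\varphi(u)$. The blocks with $l<j$ are unchanged. In block $j$ only coordinates outside $J$ change, and they satisfy $|u_i\pm a_i|\le\tau/2$. So $(u\pm a)^j\in U_j$. For $l>j$,

$$\|(u\pm a)^l\|\le\frac32\cdot\frac58+\frac18<2,$$

and so $(u\pm a)^l\in2^{l-j}U_l$. Thus $a\in F_\varphi(u)$.

Next we check that $\psi(u\pm b)\le\psi(u)$. The blocks with $l>j$ are unchanged. For $i\in J$, (12) gives $|z_i|\le|u_i|$, so that $|u_i\pm z_i|=|u_i|\pm\operatorname{sgn}(u_i)z_i$. Hence $\|(u\pm b)^j\|_1=\|u^j\|_1$. For $l<j$,

$$\Lambda^l\|(u\pm b)^l\|_1\le2k\Lambda^{j-1}\|u\|=\Lambda^j\frac{\|u\|}{8m}\le\Lambda^j\|u^j\|_1\le\psi(u).$$

Thus $b\in F_\psi(u)$.

Since $\|a\|,\|b\|\le\|z\|$, Lemma 4.1 and (12) decompose $w$ with

$$\|v_1\|+\|v_2\|\le5\|u\|=200\,k^{1/q}\|w\|.$$

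By homogeneity this holds for every $w$. Finally, $200\cdot5^{1/q}\le200\sqrt5<450$. □

The next result shows that Corollary 3.2 cannot be strengthened to a failure of the closure condition for some translate of $D$.

**Proposition 4.1.** *In $X=\ell_2$, let*

$$C:=\{x\mid\|x\|+\|x\|_\infty\le1\},\qquad D:=\{x\mid\|x\|_1\le1\}.$$

*Then $C$ is a strictly convex body of asphericity at most $2$, and $C$ and $D+t$ satisfy the closure condition whenever they intersect. However, $\kappa(C,D)=\infty$.*

*Proof.* The norm defining $C$ is strictly convex, and $\frac12B\subset C\subset B$. So the last assertion follows from Corollary 3.2.

If $D+t$ meets $\operatorname{int}C$, the closure condition holds by [6, Proposition 3.1]. Suppose that $D+t$ touches $C$ at $x$. The cone $N_C(x)$ is generated by the vectors $x/\|x\|+z$, where

$$\|z\|_1=1,\qquad z_ix_i\ge0\ \text{for all }i,\qquad z_i=0\ \text{if }|x_i|<\|x\|_\infty. \tag{13}$$

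Let $u=x/\|x\|+z$ be a separating functional of this form, and let $J$ be the finite set on which $|u_i|=\|u\|_\infty$. Since $|u_i|=|x_i|/\|x\|+|z_i|$, each $z_i$ with $i\in J$ is nonzero and has the sign of $u_i$.

Given $w\in\ell_2$, put $\beta:=\sum_{i\in J}\operatorname{sgn}(u_i)w_i/\sum_{i\in J}|u_i|$. Write $w-\beta u=a+b$, where $a$ is supported on $J$ and $b$ vanishes on $J$. Then $\sum_{i\in J}\operatorname{sgn}(z_i)a_i=0$. If $\|w\|$ is small enough, both $z\pm a$ satisfy (13). So $u\pm a\in N_C(x)$, and $a\in F_\varphi(u)$.

Here $\psi=\|\cdot\|_\infty$, and $\sup_{i\notin J}|u_i|<\|u\|_\infty$. So $b\in F_\psi(u)$ for small $\|w\|$. By Lemma 4.1, the cone $N_C(x)+N_{D+t}(x)$ contains a neighborhood of $0$, and hence is the whole space. Lemma 2.1 now gives the closure condition. □

We close the section with two examples concerning the hypotheses.

**Example 4.1.** Without point contact, the right-hand side of (2) does not bound the constants of linear regularity from below. Let $C=D=[0,1]^n$ in Euclidean space, so that we may take $R=\sqrt n$. Arguing in each coordinate, we find that

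$$d(y,C\cap(D+t))^2\le d(y,C)^2+d(y,D+t)^2$$

for every $y$ and every $t\in C-D$. All these pairs are linearly regular with constant $\sqrt2$.

**Example 4.2.** Some assumption on the space is needed. In $X=\ell_1$, let $C:=B$ and $D:=\prod_{i\ge1}[-2^{-i},2^{-i}]$. Suppose that $D+t$ touches $C$, and let $x$ be the point of $D+t$ whose coordinates have least absolute value. Then $\|x\|=1$, and $\|y'-x\|=\|y'\|-1$ for all $y'\in D+t$. Consequently,

$$\|y-x\|\le d(y,C)+2d(y,D+t),\qquad\forall y\in X.$$

So $\kappa(C,D)\le3$, although $D$ is infinite dimensional.

## 5. Conclusion and further research

We have determined how far the example of two touching intervals extends. Consider pairs of bodies in $\ell_p^n$, $1<p\le2$, with point contact, one of which has asphericity at most $R\in[2,2^n]$. The least common bound for the multipliers is $(n/\log R)^{1-1/p}$, up to absolute factors. For a body and an infinite-dimensional bounded closed convex set with point contact in a uniformly smooth space, there is no common bound.

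Two questions remain open. First, the set $D$ in Proposition 4.1 has empty interior. Can two bodies in an infinite-dimensional Hilbert space satisfy the closure condition in every intersecting position? Second, the asphericity of the cubes in Example 4.1 grows with $n$. If point contact is not assumed but both bodies in $\mathbb R^n$ have bounded asphericity, must the common constant of linear regularity still tend to infinity with $n$?
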